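# Minimax Dynamic Regret for Online Composite Optimization under Every Path Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online composite optimization with nonsmooth losses and time-varying regularizers. The usual budget on a path variation is replaced by a separate, arbitrary bound on each step of the comparator. For every such sequence of bounds, the minimax dynamic regret is shown to be $\sum_{t}\min\{GR/\sqrt{n_t},\,G^2/(\mu n_t)\}$ up to universal constants, where $n_t$ is an explicit window length and $\mu\ge0$ is the modulus of strong convexity. One efficient algorithm attains this value in every dimension without knowing the bounds, $\mu$ or the horizon. It is therefore optimal for all path variations at once. For the extended path variation $D_\beta(T)$, this gives the sharp rate for every $\beta\ge 0$, with a phase transition at $\beta=1$ for convex losses and at $\beta=1/2$ for strongly convex losses. Finally, when the bounds are known, an online proximal gradient method is shown to be exactly minimax for unconstrained problems in high dimension.

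## I. Introduction

In online composite optimization, a learner picks $x_t$ from a convex set $\mathcal X$ and pays $F_t(x_t)=f_t(x_t)+r_t(x_t)$. The term $f_t$ is accessed through subgradients, and the regularizer $r_t$ through proximal steps [2], [3]. Against a fixed comparator, the optimal *static regret* is of order $\sqrt T$ for convex losses and $\log T$ for strongly convex losses [4], [5].

*Dynamic regret* [4] allows a moving comparator $u_1,\dots,u_T$. It can be sublinear only if the movement is limited, and three ways of measuring movement are relevant here.

*1) The path variation* $D_0(T)=\sum_{t=2}^T\|u_t-u_{t-1}\|$. For convex losses the optimal rate is $\sqrt{T(1+D_0(T))}$ [6]. For strongly convex losses, Baby and Wang [7], [8] identified the rate $T^{1/3}D_0(T)^{2/3}$, up to logarithmic and dimension factors. The dimension factors were recently removed in [9], [10].

*2) The extended path variation* $D_\beta(T)=\sum_{t=2}^Tt^\beta\|u_t-u_{t-1}\|$. Zhao, Qiu and Liu [11] found the optimal rate for convex losses and $\beta<1$. Hou, Li and Shi [1] extended the upper bound for the online proximal gradient (OPG) method to time-varying regularizers, and stated a bound for strongly convex losses. Their step sizes depend on $T$, $\beta$ and $D_\beta(T)$. They asked whether their bounds are optimal and whether the dependence on $D_\beta(T)$ can be avoided.

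*3) Local variation.* For convex losses, Pasteris et al. [12] obtain $\mathcal O(\sum_I\sqrt{|I|(1+P_I)})$ for every partition of time into intervals $I$, where $P_I$ is the path variation on $I$. For strongly convex losses, [10] gives guarantees on every interval with logarithmic overhead. In stochastic learning, look-back windows are adapted to the local drift in [13], [14].

All these measures are functions of the step lengths $\|u_t-u_{t-1}\|$. This paper works with the whole sequence of step lengths, called the *profile*.

**Table I. Dynamic regret bounds, with diameter and gradient bound treated as constants**

| Reference | Losses | Dynamic regret |
|---|---|---|
| [1], [11] | convex | $\mathcal O(\sqrt{T^{1-\beta}D_\beta(T)+T})$, for $\beta<1$ and known $D_\beta(T)$ |
| [12] | convex | $\mathcal O(\sum_I\sqrt{\lvert I\rvert(1+P_I)})$ |
| [1] | strongly convex | $\mathcal O(\delta^{-1}\log T\,(1+T^{-\beta}D_\beta(T)))$, see Remark 4 |
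| [9] | strongly convex, known $\mu$ | $\mathcal O(\log T+T^{1/3}D_0(T)^{2/3}\log^{4/3}T)$ |
| This paper | both, unknown $\mu$ | $\Theta(\Phi(a))$ for every profile $a$, with $\Phi$ given in (6) |

The contributions are:

(a) a formula for the minimax dynamic regret of every profile, sharp up to universal constants;

(b) one algorithm that attains it for all profiles, moduli and horizons simultaneously;

(c) the sharp rates for $D_\beta(T)$ for all $\beta\ge0$, which answer both questions of [1];

(d) the exact minimax value and optimal OPG step sizes for a known profile in the unconstrained high-dimensional problem.

Section II states the problem and Section III gives the algorithm and the results. Section IV works out examples and Section V concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $[T]=\{1,\dots,T\}$. $B(\varrho)$ is the closed ball of radius $\varrho$ about the origin, and $\Pi_\varrho$ is the projection onto it. Time intervals consist of integers. The relations $\lesssim$ and $\asymp$ hide constant factors, and $1/0=\infty$.

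## II. Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be convex. In round $t$, the regularizer $r_t$ is announced, the learner plays $x_t\in\mathcal X$, and it then receives $g_t\in\partial f_t(x_t)$. With $F_t=f_t+r_t$, the dynamic regret against $u=(u_1,\dots,u_T)\in\mathcal X^T$ is

$$\mathbf{Reg}_T(u)=\sum_{t=1}^T\big(F_t(x_t)-F_t(u_t)\big).$$

Typical choices of $f_t$ are the hinge and absolute losses. Typical announced regularizers are an $\ell_1$ norm reweighted by past iterates and the indicator of a time-varying constraint set.

In [1], both terms are revealed after the play and $F_t$ has subgradients bounded by $M$. That protocol is a special case: treat the whole loss as $f_t$ and take $r_t=0$.

A *profile* is a sequence $a=(a_2,\dots,a_T)$ of nonnegative numbers. It defines the class

$$\mathcal U(a)=\{u\in\mathcal X^T:\ \|u_t-u_{t-1}\|\le a_t\text{ for }2\le t\le T\}.$$

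For a class $\mathcal U$, the minimax regret $\mathcal V(\mathcal U)$ is the infimum over learners of the supremum of $\mathbb E\,\mathbf{Reg}_T(u)$ over admissible losses and $u\in\mathcal U$. These learners may randomize, may know $T$, $\mathcal U$ and the modulus of strong convexity, and may see all of $f_t$ after playing.

## III. Main Results

The admissible problems are described by three assumptions.

**Assumption 1.** Each $f_t$ is convex, and at every point of $\mathcal X$ the subgradient returned has norm at most $G$. Each $r_t$ is proper, closed and convex, and equals $+\infty$ outside $\mathcal X$.

**Assumption 2.** $\mathcal X$ is compact and convex, with diameter $R>0$.

**Assumption 3.** Each $F_t$ is $\mu$-strongly convex, where $\mu\ge0$.

No bound on $r_t$ or its subgradients is required. Throughout, "$r_t=0$" means that $r_t$ vanishes on $\mathcal X$.

The algorithm uses only $G$ and $R$. After translating and rescaling, assume $0\in\mathcal X$ and $G=R=1$. This replaces $\mu$ by $\mu R/G$.

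*Blocks.* A *block* is an interval $I=[s,s+N)$, where $N$ is a power of two and $s$ is a positive multiple of $N$. Each block lies in one *epoch* $E_k=[2^k,2^{k+1})$. For $N\ge2$, let $I^-=[s-N/2,s)$, which is again a block, and let $\bar x_I$ be the average of the plays on $I^-$. For $N=1$, let $\bar x_I=0$.

*Surrogates.* In round $t$ the algorithm forms a point $y_t$ and a vector $h_t$. For each index $j\ge0$, define

$$\lambda_j=2^{-j/2},\qquad c_j(N)=\min\{\sqrt N,2^{j/2}\},\qquad \ell_t^j(z)=\langle h_t,z-y_t\rangle+\frac{\lambda_j}{12}\|z-y_t\|^2. \tag{1}$$

*Block learners.* Let $I\subset E_k$ be a block of length $N$, let $j\le k$, and write $c=c_j(N)$, $\eta=12c/N$ and $\varrho=c/\sqrt N$. During $I$, the learner $(j,I)$ proposes $v_t^{j,I}=p_t+q_t$. It starts from $p=\bar x_I$ and $q=0$, and updates

$$p_{t+1}=\Pi_1\big(p_t-\eta\nabla\ell_t^j(v_t^{j,I})\big),\qquad q_{t+1}=\Pi_\varrho\big(q_t-\eta\nabla\ell_t^j(v_t^{j,I})\big). \tag{2}$$

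The part $p$ learns the position of the comparator, and $q$ follows its small movements.

*Mixing.* If $N=1$, set $z_t^{j,I}=v_t^{j,I}$. Otherwise $z_t^{j,I}$ is a weighted average of two streams: $v_t^{j,I}$, and $z_t^{j,I'}$ with $I'$ the half of $I$ containing $t$. A stream whose total $\ell^j$-loss in the earlier rounds of $I$ is $L$ has weight proportional to $\exp(-L/(108c))$. For $t\in E_k$, write $z_t^j=z_t^{j,E_k}$.

**Algorithm 1: Multiscale Online Proximal Gradient**

For $t=1,2,\dots$, with $t\in E_k$:

1. If $t=2^k$, halve the weights $w^0,\dots,w^{k-1}$ and set $w^k=1/2$.
2. Compute $y_t=\sum_{j\le k}\lambda_jw^jz_t^j\big/\sum_{j\le k}\lambda_jw^j$.
3. Play $x_t\in\arg\min_x\{r_t(x)+2\|x-y_t\|\}$, and take
$$s_t\in\partial r_t(x_t)\quad\text{with}\quad\|s_t\|\le2,\quad\langle s_t,y_t-x_t\rangle=2\|y_t-x_t\|. \tag{3}$$
4. Receive $g_t$, set $h_t=g_t+s_t$, and update the block learners and their mixing weights.
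5. For each $j\le k$, update
$$w^j\leftarrow w^j\Big(1-\frac{\lambda_j}{108}\langle h_t,z_t^j-y_t\rangle\Big). \tag{4}$$

The minimizer in Step 3 exists by compactness, and (3) is its optimality condition. When $x_t\neq y_t$, it is the proximal step from $y_t$ with step size $\|x_t-y_t\|/2$. When $r_t$ is zero or an indicator, it is a projection. Each round needs one such step, one subgradient and $\mathcal O(d\log^2(t+1))$ further operations.

Several ingredients are borrowed. Mixing along a tree comes from context-tree weighting [15] and from [12]. The surrogates and the tilted average in Step 2 follow [16], [17], and (4) is the Prod update [18]. Restarting from an average is used in [19], and adding two learners in [20]. Step 3 adapts the constraint reduction of [21] to regularizers, and enlarged domains also appear in [9], [10].

### A. Dynamic Regret Bounds for Every Profile

For real $n>0$, let

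$$\rho(n)=\min\Big\{R,\frac{G}{\mu\sqrt n}\Big\},\qquad \phi(n)=\frac{G\rho(n)}{\sqrt n}=\min\Big\{\frac{GR}{\sqrt n},\frac{G^2}{\mu n}\Big\}. \tag{5}$$

For a profile $a$, put $A(s,t)=\sum_{i=s+1}^ta_i$ and define

$$n_t=\max\{n\in[t]:A(t-n+1,t)\le\rho(n)\},\qquad \Phi(a)=\sum_{t=1}^T\phi(n_t). \tag{6}$$

Thus $n_t$ is the length of the longest recent window in which the allowed movement is at most the resolution $\rho$ of that window. The function $\Phi$ is nondecreasing in each $a_t$. For $a=0$ it equals the static rate $\Phi_0=\sum_{t\le T}\phi(t)$.

**Theorem 1.** *Let Assumptions 1–3 hold with $\mu\le 2G/R$. For every $T$, every profile $a$ and every $u\in\mathcal U(a)$, Algorithm 1 satisfies*

$$\mathbf{Reg}_T(u)\le 31000\,\Phi(a).$$

*Proof.* See Appendix A.

The condition $\mu\le2G/R$ is automatic when $f_t$ itself is $\mu$-strongly convex, as in [1].

**Theorem 2.** *Let $\mathcal X$ satisfy Assumption 2, in any dimension $d\ge1$, and let $0\le\mu\le G/(2R)$. For every $T$ and every profile $a$,*

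$$\mathcal V(\mathcal U(a))\ge\Phi(a)/63000.$$

*This holds already with $r_t=0$.*

*Proof.* See Appendix B.

Taking suprema over profiles gives the following.

**Corollary 1.** *Under the conditions of Theorem 2, let $\mathcal A$ be any nonempty family of profiles and let $\mathcal U=\bigcup_{a\in\mathcal A}\mathcal U(a)$. Then $\mathcal V(\mathcal U)\asymp\sup_{a\in\mathcal A}\Phi(a)$ with universal constants, and Algorithm 1 attains this order.*

*Remark 1:* Corollary 1 covers every budget on a nondecreasing function of the step lengths. Examples are path variations with arbitrary time weights and exponents, the number of switches, and any combination of these. Being told when and how far the comparator may move improves the worst-case regret by at most a universal factor. The constants have not been optimized.

*Remark 2:* For $\mu=0$, $r_t=0$ and known $T$, the upper bound can also be derived from [12]. For $\mu>0$, the guarantees of [9], [10] lose logarithmic factors and use $\mu$. The loss is avoided here by charging the start of each block to the curvature on the preceding rounds, with no round charged more than twice. The lower bounds in [6], [7], [11] let the adversary choose a convenient profile within a budget, whereas Theorem 2 holds for each given profile.

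*Remark 3:* Theorem 1 has no analogue in which all pairwise distances $\|u_s-u_t\|$ replace the profile. Take $\mu=0$ and a comparator with two values. A learner who knows the pairwise distances can run two static learners and has regret $\mathcal O(\sqrt T)$. Yet linear losses with random signs force any single learner to have regret of order $T$ against some such comparator.

### B. Dynamic Regret Bounds for the Extended Path Variation

**Theorem 3.** *Let Assumptions 1–3 hold with $G=R=1$ and $0\le\mu\le1/2$. Let $\beta\ge0$, $T\ge2$, $1\le D\le T^{1+\beta}$ and $\tau=D^{1/(1+\beta)}$. Write $\mathcal V_\beta$ for the minimax regret of the class $\{u:D_\beta(T)\le D\}$. If $\mu=0$, then*

$$\mathcal V_\beta\asymp\sqrt T+\begin{cases}\sqrt{T^{1-\beta}D},&\beta<1,\\ \sqrt{D\log(eT/\tau)},&\beta=1,\\ D^{1/(1+\beta)},&\beta>1.\end{cases}$$

*If $\mu>0$, then*

$$\mathcal V_\beta\asymp\log T+\begin{cases}T^{(1-2\beta)/3}D^{2/3},&\beta<1/2,\\ D^{2/3}\log^{1/3}(eT/\tau),&\beta=1/2,\\ D^{1/(1+\beta)},&\beta>1/2.\end{cases}$$

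*The constants depend only on $\beta$ and $\mu$. Algorithm 1 attains all these rates simultaneously.*

*Proof.* See Appendix C.

The first case is the rate of [1, Theorem 1], now obtained without knowing $T$, $\beta$ or $D$.

*Remark 4:* Theorem 2 of [1] states the bound $\mathcal O(\log T(1+T^{-\beta}D_\beta(T)))$ for strongly convex losses. No learner can guarantee this over the class above with a constant independent of $T$. For $D=T^\beta$ it would give $\mathcal O(\log T)$, while Theorem 3 gives $\mathcal V_\beta\gtrsim T^{1/3}$.

The discrepancy comes from a hidden factor. The final inequality in that proof is proportional to $1/\delta$, for a tuning parameter $\delta$. The condition $\gamma\delta<1$ imposed there forces $1/\delta>2T^{1-\beta}D_\beta(T)/(\mu R)$.

### C. Exact Dynamic Regret of OPG for a Known Profile

If the profile and $\mu$ are known, the constant factors can be removed in the unconstrained problem. Put $a_1=R$ and $\sigma_0=0$, and define

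$$\Psi(a)=\max\Big\{\sum_{t=1}^T\Big[G\epsilon_t-\frac\mu2(\epsilon_t^2+\sigma_t^2)\Big]:\ \sigma_t\ge0,\ \ \epsilon_t^2+\sigma_t^2\le(\sigma_{t-1}+a_t)^2\Big\}. \tag{7}$$

Consider OPG with the announced regularizer and parameters $\kappa_t\ge0$, started from $y_1=0$:

$$x_t\in\arg\min_x\Big\{r_t(x)+\frac{\kappa_t}2\|x-y_t\|^2\Big\},\qquad y_{t+1}=x_t-\frac{g_t}{\kappa_t+\mu}. \tag{8}$$

**Theorem 4.** *Let $\mathcal X=\mathbb R^d$, let Assumptions 1 and 3 hold with any $\mu\ge0$, and let $\mathcal U=\{u\in\mathcal U(a):\|u_1\|\le R\}$. Take $\kappa_t/2$ to be the Lagrange multipliers of (7) constructed in Appendix D. Then (8) satisfies $\mathbf{Reg}_T(u)\le\Psi(a)$ for all $u\in\mathcal U$. If $d\ge T$, then $\mathcal V(\mathcal U)=\Psi(a)$.*

*Proof.* See Appendix D.

*Remark 5:* For a static comparator, (7) equals $GR\sqrt T$ if $\mu=0$, and $\frac{G^2}{2\mu}\sum_{t\le T}\frac1t$ if $\mu\ge2G/R$. These are the classical values of [5], which is also the source of the idea of using orthogonal gradients in the lower bound.

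## IV. Examples

Two examples illustrate (6). They are direct calculations rather than simulations. Take $G=R=1$, and $\mu=1/2$ in the strongly convex case.

*1) Equal budgets, different regrets.* Let the losses be strongly convex, and allow $m\le T^{1/3}$ equally spaced jumps of size $1/m$. For every $m$, the budgets are $D_0(T)=1$ and $D_\beta(T)\asymp T^\beta$. In the $k$-th round after a jump, $n_t\asymp\max\{k,m^2\}$. Hence

$$\Phi(a)\asymp\log T+m\log(eT/m^3).$$

This ranges from $\log T$ to $T^{1/3}$. A bound that depends only on the order of $D_\beta(T)$ cannot separate these cases.

*2) Decaying drift.* Let $a_t=t^{-\omega}$ with $\omega\ge0$. Then $n_t\asymp\min\{t,t^\omega\}$ for convex losses, and $n_t\asymp\min\{t,t^{2\omega/3}\}$ for strongly convex losses. So the static rate is retained exactly when $\omega\ge1$ and $\omega\ge3/2$, respectively.

## V. Conclusion

Up to universal constants, the minimax dynamic regret of any profile is obtained from the static rate $\sum_t\phi(t)$ by replacing $t$ with the window length $n_t$. One algorithm attains it without tuning. This settles the rates for the extended path variation, for both convex and strongly convex losses. For a known profile, OPG is exactly minimax in the unconstrained high-dimensional problem. The smallest possible factor for adapting to an unknown profile remains open.

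## Appendix A: Proof of Theorem 1

Take $G=R=1$ and $0\in\mathcal X$, and write $\Phi=\Phi(a)$. The following facts are used in Appendices A–C:

- $\phi(n)$ and $\rho(n)=\sqrt n\,\phi(n)$ are nonincreasing.
- $n\phi(n)=\min\{\sqrt n,1/\mu\}$ is nondecreasing.
- The inequality in (6) holds exactly for $n\le n_t$.
- $\Phi_0\le\Phi$.

All points $v$, $z$, $y$ lie in $B(2)$, and $\|h_t\|\le3$. Hence, on $B(2)$, each $\ell_t^j$ has gradient norm at most $4$ and oscillation at most $16$. The factors in (4) lie in $[8/9,10/9]$, so the weights stay positive.

### Step 1: Removing the regularizer

Since $h_t\in\partial F_t(x_t)$, strong convexity gives

$$F_t(x_t)-F_t(u_t)\le\langle h_t,x_t-u_t\rangle-\frac\mu2\|x_t-u_t\|^2.$$

By (3) and $\|g_t\|\le1$, we have $\langle h_t,x_t-y_t\rangle\le-\|x_t-y_t\|$. Put $X=\sum_{t\le T}\|x_t-u_t\|^2$ and $Y=\sum_{t\le T}\|x_t-y_t\|$. Then

$$\mathbf{Reg}_T(u)\le\sum_{t=1}^T\langle h_t,y_t-u_t\rangle-\frac\mu2X-Y. \tag{9}$$

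### Step 2: A partition adapted to the profile

Set $a_t=0$ for $t>T$, which defines $n_t$ for all $t$. Let $K=\lfloor\log_2T\rfloor$. Call a block $I=[s,s+N)$ *calm* if $N=1$ or

$$A(s-N/2,\,s+N-1)\le\rho(N).$$

Start from $E_0,\dots,E_K$ and repeatedly halve each block that is not calm. Let $\mathcal T$ be the set of all blocks that occur. Its calm members, the *leaves*, partition $[1,2^{K+1})$.

**Lemma 1.** *(i) $\sum_{k\le K}2^k\phi(2^k)\le2\Phi$ and $\sum_{I\in\mathcal T}|I|\phi(|I|)\le56\Phi$. (ii) Each round lies in $I^-$ for at most two leaves $I$.*

*Proof.* (i) The first claim follows from $2^k\phi(2^k)\le2\sum_{2^{k-1}<t\le2^k}\phi(t)$.

Let $I=[s,s+N)\in\mathcal T$ be not calm. Charge $\phi(N)$ to each $t\in[s+N,s+2N)$. Such a $t$ is less than $3T$. The window $[s-N/2,t]$ has length $n\in(N,5N/2]$, and $A(s-N/2,t)>\rho(N)\ge\rho(n)$. Therefore $n_t<5N/2$.

A round is charged at most once for each $N$, and $\phi(2N)\le\phi(N)/\sqrt2$. So round $t$ receives at most

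$$\frac{\phi(2n_t/5)}{1-2^{-1/2}}\le9\phi(n_t).$$

For $t>T$ we have $n_t\ge t-T$, so $\sum_{t<3T}\phi(n_t)\le\Phi+2\Phi_0\le3\Phi$. The blocks that are not calm thus contribute at most $27\Phi$. Every block of $\mathcal T$ is an epoch or a half of such a block, so the total is at most $2\Phi+54\Phi$.

(ii) Fix a round $t$. Let $I$ be the last leaf with $t\in I^-$, and put $b=\min I^-$. Let $J$ be another leaf with $t\in J^-$. Then $J$ starts after $t$ and ends before $I$. So $J$ is a proper sub-block of $I^-$ that does not start at $b$. Its parent $J'$ lies in $I^-$ and is not calm.

Suppose $J'$ does not start at $b$. Then $(J')^-\cup J'\subset I^-$. The movement allowed on this interval is at most $\rho(|I|)\le\rho(|J'|)$, so $J'$ is calm, a contradiction.

Hence $J'$ starts at $b$ and $J$ is its second half. It follows that $t\in J^-=[b+|J|/2,\,b+|J|)$. This determines $|J|$, and therefore $J$. ∎

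### Step 3: Choice of the index

Let $j^*$ be the least $j\ge0$ with $\lambda_j\le\mu$, with $j^*=\infty$ if $\mu=0$. For $0<\mu\le2$ we have $\mu/2\le\lambda_{j^*}\le\mu$. In epoch $k$, the analysis uses the index $j(k)=\min\{k,j^*\}$.

For a block $I\subset E_k$ of length $N$, let $c_I=c_{j(k)}(N)=\min\{\sqrt N,2^{j^*/2}\}$. Then

$$N\phi(N)\le c_I\le2N\phi(N),\qquad \sum_{k\le K}2^{j(k)/2}=\sum_{k\le K}c_{E_k}\le4\Phi. \tag{10}$$

In particular, the radius $\varrho=c_I/\sqrt N$ is at least $\rho(N)$. For $t\in E_k$, write $\ell_t=\ell_t^{j(k)}$ and $z_t=z_t^{j(k)}$. From now on, sums over blocks include only rounds $t\le T$.

### Step 4: Regret on a leaf

Let $I=[s,s+N)\subset E_k$ be a leaf with $s\le T$. Write $c=c_I$, $v_t=v_t^{j(k),I}$ and $\nabla_t=\nabla\ell_t(v_t)$. By convexity,

$$\ell_t(v_t)-\ell_t(u_t)\le\langle\nabla_t,p_t-u_s\rangle+\langle\nabla_t,q_t-(u_t-u_s)\rangle.$$

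Since projection is nonexpansive,

$$\langle\nabla_t,p_t-u_s\rangle\le\frac{\|p_t-u_s\|^2-\|p_{t+1}-u_s\|^2}{2\eta}+8\eta.$$

The same inequality holds for $q_t$ with the comparator $u_t-u_s$. Because $I$ is calm, that comparator starts at $q_s=0$, stays in $B(\varrho)$, and travels a distance at most $\varrho$. Moving it by $a_{t+1}$ increases its squared distance to $q_{t+1}$ by at most $4\varrho a_{t+1}$. Summing over $I$ gives

$$\sum_{t\in I}\big(\ell_t(v_t)-\ell_t(u_t)\big)\le\frac{\|\bar x_I-u_s\|^2+4\varrho^2}{2\eta}+16\eta N=\frac N{24c}\|\bar x_I-u_s\|^2+\frac c6+192c.$$

If $c=\sqrt N$, the first term is at most $c/24$, since $\bar x_I,u_s\in\mathcal X$. Otherwise $N\ge2$ and $1/c=\lambda_{j^*}\le\mu$. In that case $\|u_t-u_s\|\le\varrho$ on $I^-$, and Jensen's inequality gives

$$\|\bar x_I-u_s\|^2\le\frac4N\sum_{t\in I^-}\|x_t-u_t\|^2+2\varrho^2.$$

In both cases, with the last sum empty when $N=1$,

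$$\sum_{t\in I}\big(\ell_t(v_t)-\ell_t(u_t)\big)\le193c_I+\frac\mu6\sum_{t\in I^-}\|x_t-u_t\|^2. \tag{11}$$

### Step 5: Cost of mixing

Two standard bounds apply to the exponentially weighted average of two experts with rate $\alpha$ [22, Sections 2.2 and 3.3]. Over at most $N$ rounds of convex losses with oscillation at most $H$, its regret is at most $(\ln2)/\alpha+\alpha NH^2/8$. If every $e^{-\alpha\ell_t}$ is concave, its regret is at most $(\ln2)/\alpha$.

Here $\alpha=1/(108c_I)$. If $c_I=\sqrt N$, the first bound with $H=16$ is at most $76c_I$. Otherwise $\alpha=\lambda_{j(k)}/108$, and on $B(2)$

$$\nabla^2\ell_t=\frac{\lambda_{j(k)}}6\,\mathrm{Id}\succeq16\alpha\,\mathrm{Id}\succeq\alpha\nabla\ell_t\nabla\ell_t^\top.$$

So the second bound applies, and it is also at most $76c_I$.

At a leaf, compare the mixture with the block learner. At any other block of $\mathcal T$, compare it with the stream from the two halves. Adding these comparisons and using (10), (11) and Lemma 1,

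$$\sum_{t=1}^T\big(\ell_t(z_t)-\ell_t(u_t)\big)\le269\sum_{I\in\mathcal T}c_I+\frac\mu3X\le30128\,\Phi+\frac\mu3X. \tag{12}$$

### Step 6: Cost of not knowing $\mu$

By the definition of $y_t$, update (4) preserves $\sum_jw^j$. Hence this sum never exceeds $1$. Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$ and $\|h_t\|^2\le9$,

$$\ln\Big(1-\frac{\lambda_j}{108}\langle h_t,z_t^j-y_t\rangle\Big)\ge-\frac{\lambda_j}{108}\,\ell_t^j(z_t^j).$$

The weight $w^j$ starts at $1/2$ and is halved once in each later epoch. So, for $S\in E_k$ and $k\ge j$,

$$-\sum_{t=2^j}^S\ell_t^j(z_t^j)\le108\ln2\cdot(k-j+1)\,2^{j/2}.$$

Apply this with $j=k$ to each epoch $k<j^*$, and once with $j=j^*$ to all remaining rounds, if there are any. By (10),

$$-\sum_{t=1}^T\ell_t(z_t)\le75\sum_{k\le K}2^{j(k)/2}\le300\,\Phi. \tag{13}$$

### Step 7: Conclusion

For $t\in E_k$, definition (1) gives

$$\langle h_t,y_t-u_t\rangle=-\ell_t(u_t)+\frac{\lambda_{j(k)}}{12}\|y_t-u_t\|^2.$$

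Both $\|y_t-u_t\|$ and $\|y_t-x_t\|$ are at most $3$. Over the epochs $k<j^*$, the last term therefore sums to at most $\frac34\sum_{k\le K}2^{j(k)/2}\le3\Phi$. For $k\ge j^*$, it is at most $\frac\mu6\|x_t-u_t\|^2+\frac12\|x_t-y_t\|$, because $\lambda_{j^*}\le\min\{1,\mu\}$. Together with (12) and (13),

$$\sum_{t=1}^T\langle h_t,y_t-u_t\rangle\le30431\,\Phi+\frac\mu2X+\frac12Y.$$

Substituting into (9) proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Take $G=R=1$, so $\mu\le1/2$. Place the origin at the midpoint of a diameter of $\mathcal X$, and let $e$ be a unit vector along it. The comparator will be a random sequence $u_t=\omega_te$ with $|\omega_t|\le1/2$. Set $\omega_0=0$ and $a_1=1$.

For a parameter $\nu\in[\mu,1/2]$, use the losses

$$f_t(x)=\frac\nu2\|x\|^2-\xi_t\langle e,x\rangle,\qquad \mathbb P\big(\xi_t=\pm\tfrac12\big)=\tfrac12\pm\nu\omega_t,$$

where the $\xi_t$ are independent given the comparator. These losses are admissible. Since $x_t$ is chosen before $\xi_t$ is seen,

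$$\mathbb E\big[f_t(x_t)-f_t(u_t)\big]=\frac\nu2\,\mathbb E\|x_t-u_t\|^2\ge0. \tag{14}$$

The van Trees inequality [23] is used in the following form. Let $\theta$ have density $30\theta^2(1-\theta)^2$ on $[0,1]$, whose Fisher information is $40$. Suppose the data take finitely many values, with positive smooth likelihood and Fisher information at most $\mathcal J$. Then every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge1/(40+\mathcal J)$.

### Step 1: One phase

**Lemma 2.** *Let $m\ge1$ and $L\ge2m-1$. Consider the rounds $b,\dots,b+L-1$, and suppose $a_b+\dots+a_{b+m-1}\ge\rho(m)/2$. After any history, the comparator and the losses can be continued within the profile so that every learner has expected regret at least $\frac1{7000}\sum_{k=m}^{4L}\phi(k)$ on these rounds.*

*Proof.* Set

$$\nu=\max\Big\{\mu,\frac1{2\sqrt L}\Big\},\qquad\delta=\frac{\rho(m)}2,\qquad\psi_k=\min\{\delta,\ a_b+\dots+a_{b+k-1}\}.$$

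Draw a fresh $\theta$ as above. Let $\omega_{b+k-1}=\omega_{b-1}\pm\theta\psi_k$, with the plus sign exactly when $\omega_{b-1}\le0$. This respects the profile. It stays in $[-1/2,1/2]$ because $\delta\le1/2$. Moreover, $\psi_k=\delta$ for $k\ge m$.

Condition on everything before round $b$ and on the learner's random seed. The probabilities of the $\xi_t$ lie in $[1/4,3/4]$, so each has Fisher information at most $\frac{16}3\nu^2\delta^2$ about $\theta$. For $m\le k\le L$ and $t=b+k-1$, the van Trees inequality gives

$$\mathbb E\|x_t-u_t\|^2\ge\frac1{160/\rho(m)^2+\frac{16}3\nu^2k}\ge\frac{\rho(k)^2}{166}.$$

The last step uses $\rho(m)\ge\rho(k)$ and $\nu^2k\le\max\{1,\mu^2k\}=\rho(k)^{-2}$. By (14), the expected regret is at least $Q/332$, where $Q=\nu\sum_{k=m}^L\rho(k)^2$.

Note that $\phi(k)=\max\{\mu,k^{-1/2}\}\rho(k)^2$. The sum $Q$ has at least $L/2$ terms, each at least $\nu\rho(L)^2\ge\phi(L)/2$. Hence $L\phi(L)\le4Q$. Now split $\sum_{k=m}^{4L}\phi(k)$ into three parts.

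- The terms with $k\le L$ and $\mu\sqrt k\ge1$ sum to at most $Q$.
- The terms with $k\le L$ and $\mu\sqrt k<1$ sum to at most $2\min\{\sqrt L,1/\mu\}=2L\phi(L)\le8Q$.
- The terms with $k>L$ sum to at most $3L\phi(L)\le12Q$.

The total is at most $21Q$, and $21\cdot332\le7000$. ∎

Write $\mathcal V=\mathcal V(\mathcal U(a))$. Taking $b=m=1$ and $L=T$ gives

$$\Phi_0\le7000\,\mathcal V. \tag{15}$$

### Step 2: Selecting the phases

Go through $[T]$ in order of nondecreasing $n_t$, starting with $t=1$. Select $t$ if it is at distance at least $2n_t$ from all rounds selected so far. Let $1=t_1<\dots<t_P$ be the selected rounds, and put $m_i=n_{t_i}$ and $\Delta_i=t_{i+1}-t_i$. By construction,

$$|t_i-t_{i'}|\ge2\max\{m_i,m_{i'}\}\qquad(i\ne i'). \tag{16}$$

For every $t$, some selected $t_i$ satisfies $m_i\le n_t$ and $|t-t_i|<2n_t$. Take the nearest one. No other selected round $t_{i'}$ lies between $t_i$ and $t$, or equals $t$. Otherwise (16) would give $m_{i'}<n_t$, and $t_{i'}$ would be a nearer choice. For this $i$,

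$$\phi(n_t)\le3\phi(3n_t)\le3\phi(m_i+|t-t_i|).$$

Let $S(m,\Delta)=\sum_{k=m}^{2\Delta}\phi(k)$. Summing over each interval $[t_i,t_{i+1})$ and over $[t_P,T]$ yields

$$\Phi\le3\sum_{i<P}\big[S(m_i,\Delta_i)+S(m_{i+1},\Delta_i)\big]+3\Phi_0.$$

Since $m_1=1$, the differences $S(m_i,\Delta_i)-S(m_{i+1},\Delta_i)$ telescope to $\sum_{k<m_P}\phi(k)\ge0$. Therefore

$$\Phi\le6\sum_{i<P}S(m_i,\Delta_i)+3\Phi_0. \tag{17}$$

### Step 3: Concatenating the phases

Let $b_i=t_i-m_i+1$. For $i<P$, phase $i$ is $[b_i,b_{i+1})$. By (16), its length satisfies

$$L_i=\Delta_i+m_i-m_{i+1}\ge\Delta_i/2+m_i\ge2m_i.$$

In particular, $2\Delta_i\le4L_i$.

For $i\ge2$ we have $m_i<t_i$. The maximality in (6) then gives

$$a_{b_i}+\dots+a_{t_i}>\rho(m_i+1)\ge\rho(m_i)/2.$$

For $i=1$, the hypothesis of Lemma 2 holds because $a_1=1$.

Apply Lemma 2 to the phases in turn. From round $b_P$ on, keep the comparator fixed and take $\nu=1/2$. By (14), these last rounds contribute nonnegative expected regret. Hence $\sum_{i<P}S(m_i,\Delta_i)\le7000\,\mathcal V$. With (15) and (17), this gives $\Phi\le63000\,\mathcal V$. ∎

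## Appendix C: Proof of Theorem 3

Let $(\alpha,q)=(1/2,1/2)$ if $\mu=0$, and $(\alpha,q)=(1,2/3)$ otherwise. For $n\ge1$,

$$\phi(n)\asymp n^{-\alpha},\qquad\rho(n)\asymp n^{1/2-\alpha},\qquad q=\frac{\alpha}{\alpha+1/2}.$$

Put $\gamma=\beta q/(1-q)$ and $W=\sum_{t\le T}\max\{t,\tau\}^{-\gamma}$. Since $1\le\tau\le T$, we have $W\ge\tau^{1-\gamma}/2$. The order of $W$ is $T^{1-\gamma}$ if $\gamma<1$, $\log(eT/\tau)$ if $\gamma=1$, and $\tau^{1-\gamma}$ if $\gamma>1$. Also $D^q\tau^{(1-\gamma)(1-q)}=\tau$. By Corollary 1, it suffices to prove

$$\sup\Big\{\Phi(a):\sum_{t=2}^Tt^\beta a_t\le D\Big\}\asymp\Phi_0+D^qW^{1-q}.$$

*Upper bound.* Rounds with $n_t\ge t/2$ contribute at most $2\Phi_0$. Epochs with $2^k\le\tau$ contribute at most $2\tau\lesssim D^qW^{1-q}$.

For any other epoch $E_k$, let $P_k$ be the sum of the $a_i$ with $2^{k-1}<i<2^{k+1}$ and $i\le T$. Then $\sum_k2^{k\beta}P_k\le2^{1+\beta}D$.

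Fix a power of two $N$, and consider the rounds $t\in E_k$ with $n_t<t/2$ and $N\le n_t<2N$. Each satisfies $A(t-n_t,t)>\rho(2N)$. This sum involves only terms of $P_k$, and each term occurs for at most $2N$ such rounds. So there are at most $2NP_k/\rho(2N)$ of these rounds. They contribute at most

$$\min\{2^k\phi(N),\ 3P_k\sqrt N\}.$$

The first expression decreases geometrically along powers of two and the second increases geometrically. Summing over $N$ therefore gives $\mathcal O(2^{k(1-q)}P_k^q)$. By Hölder's inequality,

$$\sum_{\tau<2^k\le T}2^{k(1-q)}P_k^q\le\Big(\sum_k2^{k\beta}P_k\Big)^q\Big(\sum_{\tau<2^k\le T}2^{k(1-\gamma)}\Big)^{1-q}\lesssim D^qW^{1-q}.$$

*Lower bound.* For $t\in[T]$, let

$$a_t=\frac D{2W}\max\{t,\tau\}^{-\beta-\gamma}.$$

This sequence is nonincreasing, is at most $1$, and meets the budget. By (6), $(n_t-1)a_t\le\rho(n_t)$. Hence $n_t^{\alpha+1/2}\lesssim1/a_t$, which also holds trivially when $n_t=1$. It follows that $\phi(n_t)\gtrsim a_t^q$. Since $q(\beta+\gamma)=\gamma$,

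$$\Phi(a)\gtrsim\sum_{t\le T}a_t^q=2^{-q}D^qW^{1-q}.$$

Finally, $\Phi(a)\ge\Phi_0$. ∎

## Appendix D: Proof of Theorem 4

*Multipliers.* Substitute $\zeta_t=\sigma_t^2$. The function $(\sqrt\zeta+a_t)^2=\zeta+2a_t\sqrt\zeta+a_t^2$ is concave. So (7) maximizes a concave function under convex constraints, and its feasible set is compact. The point $\epsilon_t=0$, $\zeta_t=2^{-t}R^2$ is strictly feasible.

By Lagrange duality under Slater's condition [24, Theorem 28.2], there are $\kappa_t\ge0$ such that, for all $\epsilon\in\mathbb R^T$ and $\zeta\ge0$ with $\zeta_0=0$,

$$\sum_{t=1}^T\Big[G\epsilon_t-\frac{\kappa_t+\mu}2(\epsilon_t^2+\zeta_t)+\frac{\kappa_t}2\big(\sqrt{\zeta_{t-1}}+a_t\big)^2\Big]\le\Psi(a). \tag{18}$$

The left side is bounded in $\epsilon_t$, so $\kappa_t+\mu>0$. If $\kappa_t=0$, then $\mu>0$ and $r_t=F_t-f_t$ is coercive. Hence (8) is well defined.

*Upper bound.* Let $\eta_t=1/(\kappa_t+\mu)$ and $s_t=\kappa_t(y_t-x_t)\in\partial r_t(x_t)$. Expanding squares gives

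$$\langle s_t,x_t-u_t\rangle\le\frac{\kappa_t}2\big(\|y_t-u_t\|^2-\|x_t-u_t\|^2\big),$$

$$\langle g_t,x_t-u_t\rangle\le\frac{\|x_t-u_t\|^2-\|y_{t+1}-u_t\|^2}{2\eta_t}+\frac{\eta_tG^2}2.$$

Add these and use the strong convexity of $F_t$. The terms $\|x_t-u_t\|^2$ cancel, leaving

$$F_t(x_t)-F_t(u_t)\le\frac{\kappa_t}2\|y_t-u_t\|^2-\frac{\kappa_t+\mu}2\|y_{t+1}-u_t\|^2+\frac{\eta_tG^2}2.$$

Choose $\epsilon_t=\eta_tG$ and $\zeta_t=\|y_{t+1}-u_t\|^2$ in (18). Since $\|y_t-u_t\|\le\sqrt{\zeta_{t-1}}+a_t$, the regret is at most $\Psi(a)$.

*Lower bound.* Take a maximizer of (7) and write $b_t=\sqrt{\epsilon_t^2+\sigma_t^2}$. Set $\sigma_T=0$. Then, for $t=T,\dots,2$ in turn, replace $\sigma_{t-1}$ by $\min\{\sigma_{t-1},b_t\}$, using the current value of $b_t$. These changes preserve feasibility and do not lower the objective. Afterwards,

$$\sigma_{t-1}\le b_t\le\sigma_{t-1}+a_t.$$

Let $e_1,\dots,e_T$ be orthonormal, and let $\xi_1,\dots,\xi_T$ be independent uniform signs. Starting from $w_{T+1}=0$, define unit vectors $w_t\in\mathrm{span}(e_t,\dots,e_T)$ backwards by

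$$b_tw_t=\epsilon_t\xi_te_t+\sigma_tw_{t+1},$$

with $w_t=e_t$ if $b_t=0$. Put

$$m_t=\sum_{s<t}\epsilon_s\xi_se_s,\qquad u_t=m_t+b_tw_t=m_{t+1}+\sigma_tw_{t+1}.$$

Then $\|u_1\|=b_1\le R$ and $u_t-u_{t-1}=(b_t-\sigma_{t-1})w_t$, so $u\in\mathcal U$.

Take $f_t(x)=-G\xi_t\langle e_t,x\rangle$ and $r_t(x)=\frac\mu2\|x-m_t\|^2$. The play $x_t$ is independent of $\xi_t$, so its conditional expected loss is nonnegative. On the other hand, $F_t(u_t)=-G\epsilon_t+\frac\mu2b_t^2$. The expected regret of every learner is therefore at least $\Psi(a)$. ∎

## References

[1] R. Hou, X. Li and Y. Shi, "Dynamic regret for online composite optimization," arXiv:2303.12989, 2023.

[2] J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari, "Composite objective mirror descent," COLT, 2010.

[3] P. Joulani, A. György and C. Szepesvári, "A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds," arXiv:1709.02726, 2017.

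[4] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," ICML, 2003.

[5] J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," COLT, 2008.

[6] L. Zhang, S. Lu and Z.-H. Zhou, "Adaptive online learning in dynamic environments," NeurIPS, 2018.

[7] D. Baby and Y.-X. Wang, "Optimal dynamic regret in exp-concave online learning," COLT, 2021.

[8] D. Baby and Y.-X. Wang, "Optimal dynamic regret in proper online learning with strongly convex losses and beyond," AISTATS, 2022.

[9] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang, "From switching to dynamic regret: A simple reduction via unbiased random sequences," arXiv:2609.20968, 2026.

[10] Y.-H. Wang, P. Zhao and Z.-H. Zhou, "On the relation between interval regret and dynamic regret," arXiv:2609.34423, 2026.

[11] Y. Zhao, S. Qiu and J. Liu, "Proximal online gradient is optimum for dynamic regret," arXiv:1810.03594, 2018.

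[12] S. Pasteris, C. Hicks, V. Mavroudis and M. Herbster, "Online convex optimisation: The optimal switching regret for all segmentations simultaneously," NeurIPS, 2024.

[13] A. Mazzetto and E. Upfal, "An adaptive algorithm for learning with unknown distribution drift," NeurIPS, 2023.

[14] C. Huang and K. Wang, "A stability principle for learning under non-stationarity," arXiv:2310.18304, 2023.

[15] F. Willems, Y. Shtarkov and T. Tjalkens, "The context-tree weighting method: Basic properties," IEEE Trans. Inf. Theory, 1995.

[16] T. van Erven and W. Koolen, "MetaGrad: Multiple learning rates in online learning," NeurIPS, 2016.

[17] G. Wang, S. Lu and L. Zhang, "Adaptivity and optimality: A universal algorithm for online convex optimization," UAI, 2019.

[18] N. Cesa-Bianchi, Y. Mansour and G. Stoltz, "Improved second-order bounds for prediction with expert advice," Machine Learning, 2007.

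[19] E. Hazan and S. Kale, "Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization," JMLR, 2014.

[20] A. Cutkosky, "Combining online learning guarantees," COLT, 2019.

[21] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," COLT, 2018.

[22] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[23] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," Bernoulli, 1995.

[24] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
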